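# Fictitious Play Property for Connected Sets of Outcomes: A Converse to the Theorems of Robinson and of Monderer and Shapley

Claude

*Autonomous unpublished manuscript*

Let $S$ be a connected set of payoff vectors with more than one point. It is proved that all $n$-person games with payoffs in $S$ have the fictitious play property if and only if $S$ lies on a line along which all payoffs strictly increase together, or $n=2$ and $S$ lies on a line of negative slope. In particular, two players who always receive the same amount of money fail to converge in some game as soon as their continuous, strictly increasing utilities are not affinely related. The counterexamples are not generic as payoff matrices. *Journal of Economic Literature* Classification Numbers: C72, C73.

## INTRODUCTION

In fictitious play (Brown [3]) a finite game is repeated, and at each stage the players simultaneously choose pure best responses to the empirical distributions of each other's past actions. A game has the fictitious play property (FPP) if these distributions approach the set of equilibria, whatever the first moves and the tie-breaking. Shapley [15] showed that some games lack it.

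Two classical theorems guarantee the FPP without any assumption on the rules of the game. Robinson [14] proved it for 2-person zero-sum games, and Monderer and Shapley [13] for $n$-person games with identical payoffs. Both restrict only the players' preferences over outcomes: the payoff vectors must lie on a line. The outcomes may then be arranged in the matrix in any way. Other sufficient conditions, such as dominance solvability [9], depend on the arrangement. Are there further theorems of the first kind?

The natural candidate is a team whose members share their monetary payoffs but differ in their attitudes to risk. Deschamps [5], as reported in [13], showed that increasing transformations of utility can destroy the FPP. Nevertheless, Monderer and Shapley [13, Remark 3] conjectured that they cannot do so in 2-person games with identical payoffs. Berger proved versions of this conjecture for alternating updating [1] and for continuous time [2], under nondegeneracy assumptions. Candogan, Ozdaglar and Parrilo [4] proved approximate convergence in games near a potential game. The coordination game of Foster and Young [6] lacks the FPP, but its players do not rank all outcomes alike.

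In this note we show that, among connected sets of outcomes, the two classical theorems are the only ones (Theorem A). Thus, if $\varphi$ is continuous and strictly monotone on an interval, then all games $(u,\varphi\circ u)$ have the FPP if and only if $\varphi$ is affine. This disproves the conjecture for every such non-affine increasing $\varphi$, however close to linear.

For teams we prove more. One $12\times16$ matrix with four outcomes defeats fictitious play, with lexicographic tie-breaking, for an explicit open set of utilities (Theorem B). Moreover, for each of these $\varphi$, the games $(u,\varphi\circ u)$ reproduce exactly any tie-free alternating fictitious play of any bimatrix game (Theorem C).

The construction starts from the observation in [13, Remark 2] that two players can miscoordinate forever. We use miscoordination to make them run through the cells of Latin squares. They are then in effect choosing among lotteries, and their common ranking of outcomes does not extend to lotteries.

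## 1. FICTITIOUS PLAY

Let $\Gamma$ be a finite game with players $1,\dots,n$, strategy sets $Y^i$ (singletons are allowed) and payoff functions $u^i$. For a sequence of pure profiles $y(1),y(2),\dots$, let $f^i(t)$ be the empirical distribution of $y^i(1),\dots,y^i(t)$. The sequence is a *fictitious play process* if, for all $i$ and $t\ge1$, $y^i(t+1)$ is a best response to the product of the $f^j(t)$, $j\ne i$. The game has the FPP if, in every such process, every limit point of the beliefs $f(t)$ is an equilibrium.

A process *avoids equilibrium* if no limit point of its beliefs is an equilibrium. Its beliefs then eventually stay at a positive distance from the equilibrium set. All these notions are invariant under positive affine transformations of each $u^i$, which we use freely.

In a 2-person game, the *score* of a strategy is the total payoff it would have earned against the opponent's past actions. Fictitious play selects strategies of maximal score. Hence a player's maximal score rises at each stage by at least her realized payoff. This is a standard device; see Monderer, Samet and Sela [10].

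For $S\subseteq R^n$, an *$S$-game* is a game in which $(u^1(y),\dots,u^n(y))\in S$ for every pure profile $y$.

**THEOREM A.** *Let $n\ge2$, and let $S\subseteq R^n$ be connected and contain more than one point. Every $S$-game has the fictitious play property if and only if $S$ lies on a line whose direction $d$ satisfies one of the following:*

(a) *$d_i>0$ for all $i$;*

(b) *$n=2$ and $d_1d_2<0$.*

The proof is in Section 4. Sections 2 and 3 supply the counterexamples.

## 2. GAMES WITH COMMON RANKINGS

Let $G=(a,b)$ be an $m\times k$ bimatrix game, and let $P_0\in R^m$ and $Q_0\in R^k$ be initial scores. The *alternating process* $(i_r,j_r)_{r\ge1}$ is defined by

$$
\begin{aligned}
&i_r \text{ maximizes } P_{r-1}, &\qquad Q_r&=Q_{r-1}+b(i_r,\cdot),\\
&j_r \text{ maximizes } Q_r, & P_r&=P_{r-1}+a(\cdot,j_r).
\end{aligned}
$$

Ties go to the lowest index. The beliefs are the empirical distributions of the $i_r$ and of the $j_r$.

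The first lemma is Shapley's example [15] in the form we need. The proof adapts his run-length argument and uses the improvement principle of Monderer and Sela [11].

**LEMMA 1.** *Let $w_h>\ell_h>0$ for $h=1,2$. Let $G$ be the $3\times3$ game with payoffs $(w_1,\ell_2)$ in the cells $(i,i)$, $(\ell_1,w_2)$ in the cells $(i,i+1)$, and $(0,0)$ in the cells $(i,i+2)$, indices mod 3. If the initial scores of each Player $h$ differ from one another by less than $\min(\ell_h,w_h-\ell_h)$, then the alternating process avoids equilibrium.*

*Proof.* Label the six strategies by the integers mod 6, rows odd and columns even, so that strategy $s$ earns $w$ against $s-1$, $\ell$ against $s+1$, and $0$ against $s+3$. Here $w$ and $\ell$ are those of the owner of $s$. Consider the sequence of moves $i_1,j_1,i_2,\dots$, and label the first move 1. By the assumption on the initial scores, the sequence begins $1,2,3,2$.

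Suppose the last two moves were $s$ and then $s-1$. Strategy $s$ had maximal score and has just gained the most, so it is played again. Suppose instead that they were $s-1$ and then $s$. Strategy $s-1$ had maximal score and has gained more than $s+3$, so the next move is $s-1$ or $s+1$.

The sequence therefore splits into runs $s=1,2,\dots$. Run $s$ has the form $s,s-1,s,\dots,s$, with $t_s$ occurrences of $s$ and $t_s-1$ of $s-1$. Each run is finite, because during it $s+1$ gains on $s-1$. We have $t_1=t_2=1$ and $t_3\ge2$.

Let $s\ge4$, and follow the scores of the owner of $s+1$.

- When run $s-3$ begins, $s-3$ has at least the score of $s+1$. During that run and the next, its lead over $s+1$ grows by $(w-\ell)(t_{s-3}-1)+\ell t_{s-2}$.
- When run $s-1$ begins, $s-1$ has at least the score of $s-3$. During that run, its lead over $s+1$ grows by $w(t_{s-1}-1)$.
- During run $s$, this lead falls by $(w-\ell)t_s$, after which it is nonpositive.

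Hence

$$(w-\ell)t_s\ \ge\ (w-\ell)(t_{s-3}-1)+\ell t_{s-2}+w(t_{s-1}-1).$$

So $t_s>t_{s-1}+t_{s-3}-2$, that is, $t_s\ge t_{s-1}+t_{s-3}-1$. It follows that $t_s\to\infty$, and thus $i_{r+1}=i_r$ outside a set of rounds of density zero.

Rescale so that $w_h-\ell_h=1$ for both players. In the six nonzero cells the payoffs then sum to $c=\ell_1+\ell_2+1$, and every $(i_r,j_r)$ is such a cell. Since

$$\max P_r\ge\max P_{r-1}+a(i_r,j_r),\qquad \max Q_{r+1}\ge\max Q_r+b(i_{r+1},j_r),$$

we obtain $\max P_r+\max Q_r\ge cr-o(r)$.

If a limit point of the beliefs were an equilibrium, its payoffs would therefore sum to at least $c$. Its support would contain no zero cell, and so would lie in one row or one column. But there is no such equilibrium: the unique best response to $s$ is $s+1$, to which $s$ is not a best response. ∎

We now describe the construction. Fix an integer $q\ge2$. Let $H$, $L$, $D$ be outcomes whose utilities to Player $h$ are $1$, $0$, $-\beta_h$, where

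$$\beta_1,\beta_2>q-1. \tag{2.1}$$

For $1\le i\le m$ and $1\le j\le k$, let $x_{ij}(e)$, $e\in Z_q$, be a list of $q$ outcomes whose utilities to both players lie in $[0,1]$. Let $a(i,j)$ and $b(i,j)$ be the sums of these utilities for Players 1 and 2, and let $G=(a,b)$. Add a label $j=0$, with $x_{i0}(e)=L$ for all $i$ and $e$.

The game $\Gamma$ has rows $(\tau,i)$ and columns $(\sigma,j)$, where $1\le\tau,\sigma\le2q$, $1\le i\le m$ and $0\le j\le k$. We call $\tau$ and $\sigma$ *phases*. Phases $1,\dots,q$ form the first half, and the others form the second half. The outcome in the cell $((\tau,i),(\sigma,j))$ is

$$
\begin{cases}
D & \text{if }\tau=\sigma,\\
H & \text{if }\tau\ne\sigma\text{ lie in the same half},\\
x_{ij}(\tau+\sigma \bmod q) & \text{if }\tau,\sigma\text{ lie in different halves}.
\end{cases}
\tag{2.2}
$$

Let $(i_r,j_r)$ be an alternating process in $G$ with initial scores $P_0,Q_0$, and put $j_0=0$. Suppose that the numbers $Q_0(0)$ and $\gamma$ satisfy

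$$\max_{j\ge1}Q_0(j)\le Q_0(0)<\max_{j\ge1}Q_1(j),\qquad 0\le2q\gamma<\min_h\beta_h-(q-1). \tag{2.3}$$

**LEMMA 2.** *Start $\Gamma$ with scores $P_0(i)-\gamma\tau$ for the rows and $Q_0(j)-\gamma\sigma$ for the columns. At every stage let both players simultaneously choose the lexicographically first strategy of maximal score. Then play proceeds in periods $r=1,2,\dots$ of $2q$ stages, and stage $\tau$ of period $r$ is*

$$\big((\tau,i_r),(\tau,j_{r-1})\big)\ \text{ if }\tau\le q,\qquad \big((\tau,i_r),(\tau,j_r)\big)\ \text{ if }\tau>q. \tag{2.4}$$

*The maximizers are unique if $\gamma>0$, the first inequality in (2.3) is strict, and the alternating process has no ties.*

*The limit points of the beliefs in $\Gamma$ are the profiles $(x_i/2q,\ y_j/2q)$, where $(x,y)$ is a limit point of the beliefs in $G$. Such a profile is an equilibrium of $\Gamma$ if and only if $(x,y)$ is an equilibrium of $G$.*

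*Proof.* Put $Q_r(0)=Q_0(0)$ and $P_{-1}=P_0$. The vectors $P_r$ and $Q_r$ are nondecreasing in $r$. By (2.3), $j_r$ is the first maximizer of $Q_r$ over $\{0,\dots,k\}$ for every $r\ge0$.

Write $\kappa=q-1-\beta_h<0$ for the player under consideration. Suppose play has followed (2.4). In each half-period, every strategy whose phase lies in the half being played earns $\kappa$. Every other strategy meets a full list of $q$ outcomes, and so earns the corresponding entry of $a$ or $b$ (zero for the label 0). Omitting the common constant $(r-1)\kappa$ and the terms $-\gamma\tau$, $-\gamma\sigma$, the scores in period $r$ are:

| | Rows, first half | Rows, second half | Columns, first half | Columns, second half |
|---|---|---|---|---|
| Before stage 1 | $P_{r-1}$ | $P_{r-2}$ | $Q_{r-1}$ | $Q_{r-1}$ |
| Before stage $q+1$ | $P_{r-1}+\kappa$ | $P_{r-1}$ | $Q_{r-1}+\kappa$ | $Q_r$ |

Fix a player and a half-period, and call a phase *due* if it lies in the half about to be played. All due phases have the same vector $V$ in the table.

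At the start of the half-period, the best score in each due phase is at least the score of every strategy that is not due. In the first half-period this follows from $P_{r-2}\le P_{r-1}$, and the inequality is strict if $\gamma>0$. In the second it follows from $Q_{r-1}\le Q_r$ and $\kappa<-2q\gamma$, and it is always strict.

During the half-period, a due phase that has not yet been played earns 1 at each stage, whatever its label. No strategy earns more, so these inequalities persist for the unplayed due phases. A due phase that has been played has lost $1+\beta_h>2q\gamma$ relative to the unplayed ones.

The player therefore selects the first unplayed due phase, together with the first maximizer of $V$. Under the stated strictness conditions no other strategy ties with it. This proves (2.4) by induction.

The form of the limit points follows from (2.4). Against such a profile, the row $(\tau,i)$ earns $(\kappa+\sum_ja(i,j)y_j)/2q$, and the column $(\sigma,j)$ earns $(\kappa+\sum_ix_ib(i,j))/2q$. The label 0 is never better than another label. This gives the last assertion. ∎

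**THEOREM B.** *Let four outcomes $D,L,M,H$ have utilities $-\beta_h,0,\theta_h,1$ for Player $h$. Let $p,q$ be positive integers with*

$$0<\theta_1<p/q<\theta_2<1,\qquad \beta_1,\beta_2>q-1.$$

*There is a $6q\times8q$ matrix of these outcomes, depending only on $p$ and $q$, in which fictitious play avoids equilibrium when it starts from the first strategies and breaks ties lexicographically.*

*Proof.* Take $m=k=3$, with the following lists:

- for $(i,i)$, $p$ copies of $H$ and $q-p$ copies of $L$;
- for $(i,i+1)$, $q$ copies of $M$;
- for $(i,i+2)$, $q$ copies of $L$.

Then $G$ is the game of Lemma 1, with $w_1=p>\ell_1=q\theta_1$ and $w_2=q\theta_2>\ell_2=p$.

Let $\gamma$ and all initial scores, including $Q_0(0)$, be zero. Then (2.3) holds, and the play in Lemma 2 is a fictitious play process. By Lemmas 1 and 2 it avoids equilibrium. ∎

For $p/q=1/2$ the matrix is $12\times16$. The hypotheses then say that the players rank the four outcomes alike, that both prefer $L$ to a coin toss between $D$ and $H$, and that they disagree between $M$ and a coin toss between $L$ and $H$. For example, let the outcomes be the amounts $0,100,146,196$, let Player 1 be risk neutral, and let Player 2 have utility $\sqrt x$.

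With a continuum of outcomes we can remove the ties and prescribe $G$.

**THEOREM C.** *Let $\varphi$ be continuous, strictly increasing and not affine on an interval $I$. Let $(i_r,j_r)$ be an alternating process without ties in an arbitrary $m\times k$ game $G$. Then there is a $(4m+1)\times(4k+5)$ matrix $u$ with entries in $I$, and a first move from which the game $(u,\varphi\circ u)$ has a unique fictitious play process. After the first move this process is (2.4) with $q=2$. A limit point of its beliefs is an equilibrium if and only if the corresponding limit point in $G$ is.*

*In particular, some $13\times17$ game $(u,\varphi\circ u)$ has a fictitious play process that meets no ties and avoids equilibrium.*

*Proof.* A continuous function that is affine near every interior point of $I$ is affine. So there is an interior point $x_*$ on no neighborhood of which $\varphi$ is affine. Choose $C'<C<D<x_*$ in $I$. Choose $L$ and $H$ in $I$, with $D<L<x_*<H$, so close to $x_*$ that

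$$L-D>H-L,\qquad \varphi(L)-\varphi(D)>\varphi(H)-\varphi(L).$$

Normalize both utilities to be 0 at $L$ and 1 at $H$. Then (2.1) holds with $q=2$.

We claim that the set

$$\{(x'+x'',\ \varphi(x')+\varphi(x'')) : x',x''\in(L,H)\}$$

has nonempty interior. Continuous solutions of Jensen's equation are affine, so there are $x$ and $\delta>0$ with $x\pm\delta\in(L,H)$ and $\varphi(x-\delta)+\varphi(x+\delta)\ne2\varphi(x)$. Let $z$ lie strictly between these two numbers. For $(\tilde x,\tilde z)$ near $(x,z)$, the intermediate value theorem gives $\tilde\delta\in(0,\delta)$ with $\varphi(\tilde x-\tilde\delta)+\varphi(\tilde x+\tilde\delta)=\tilde z$. This proves the claim.

Hence there are constants $a_0,b_0>0$ such that, for every small $\varepsilon>0$, lists of two amounts in $(L,H)$ realize the game $(a_0+\varepsilon a,\ b_0+\varepsilon b)$. With initial scores $\tilde P_0=\varepsilon P_0$ and $\tilde Q_0=\varepsilon Q_0$, this game has the same alternating process and the same equilibria as $G$. Put $\tilde Q_0(0)=\max_{j\ge1}\tilde Q_0(j)+\varepsilon$ and $\gamma=\varepsilon$. For small $\varepsilon$, all the inequalities in (2.3) hold strictly.

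Form the matrix (2.2), and add one row and one column, both denoted by $*$. Fill them as follows.

- In the cell $((\tau,i),*)$, put the amount whose utility to Player 1 is that of $C$ plus $\tilde P_0(i)-\gamma\tau$.
- In the cell $(*,(\sigma,j))$, put the amount whose utility to Player 2 is that of $C$ plus $\tilde Q_0(j)-\gamma\sigma$.
- In the cell $(*,*)$, put $C'$.

For small $\varepsilon$, the amounts in the first two items exist and lie in $(C',D)$. Both strategies $*$ are then strictly dominated, so they are never best responses.

After the first move $(*,*)$, the other strategies have the scores required in Lemma 2, up to a constant for each player. That lemma gives the first assertion. For the second, take the game of Lemma 1 with $w_h=2$, $\ell_h=1$ and $P_0=Q_0=(0.1,0.2,0.3)$. Its payoffs are integers, so no ties occur. ∎

## 3. GAMES WITH OPPOSED RANKINGS

The next lemma treats strictly competitive games. Its first case is the familiar unstable rock–paper–scissors game (see Gaunersdorfer and Hofbauer [7]). In the second case we place five copies of the stable game on a cycle, producing a block version of Hofbauer's monocyclic games [8].

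**LEMMA 3.** *Let $\varphi$ be continuous, strictly decreasing and not affine on an interval $I$. Then some game $(u,\varphi\circ u)$, with entries in $I$ and of size $3\times3$ or $15\times15$, has a fictitious play process that avoids equilibrium.*

*Proof.* There is a subinterval on whose interior the graph of $\varphi$ does not meet the chord joining its endpoints. Normalize the payoffs at the endpoints to $(0,1)$ and $(1,0)$. By continuity this part of the graph contains a point $(\theta,\theta)$, where $0<\theta<1$ and $\theta\ne1/2$.

We use symmetric games $(A,A^{T})$ built from these three outcomes. Let the players make the same first move and break ties alike. They then always choose the same strategy. Let $V(t)$ be their maximal score after $t$ stages. It suffices to show that $\liminf V(t)/t$ exceeds the payoff of every symmetric equilibrium.

For $s,s'\in Z_3$, let $R(s,s')$ equal $\theta$, $1$, $0$ according as $s=s'$, $s=s'+1$, $s=s'-1$. Put $\mu=(1+\theta)/3$. The only symmetric equilibrium of $R$ is the uniform one, with payoff $\mu$. Indeed, a support $\{s\}$ or $\{s,s+1\}$ is impossible because $s+1$ would do strictly better than $s$. With full support, uniqueness follows because $R$ is invertible.

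Suppose $\theta>1/2$, and take $A=R$. Then $V(t+1)\ge V(t)+\theta$ and $\theta>\mu$, as required.

Suppose $\theta<1/2$, so that $\theta<\mu$. Take strategies $(c,s)\in Z_5\times Z_3$, and let

$$
A((c,s),(c',s'))=
\begin{cases}
R(s,s') & \text{if } c=c',\\
1 & \text{if } c=c'+1,\\
0 & \text{if } c=c'-1,\\
\theta & \text{otherwise}.
\end{cases}
$$

The score of $(c,s)$ is $E_c+g_{cs}$, where $g_{cs}$ is earned against block $c$ and $E_c$ against the other blocks. Put $g_c=\max_sg_{cs}$.

If block $c$ is played at stage $t+1$, then $V(t)=E_c+g_c$. That stage changes neither $E_c$ nor any $g_{c'}$ with $c'\ne c$. Thus $V-\sum_cg_c$ is nondecreasing. Moreover, $g_c$ is at least the average of the $g_{cs}$, which is $\mu$ times the number of plays of block $c$. Therefore $\liminf V(t)/t\ge\mu$.

Now suppose that a symmetric equilibrium has payoff $v\ge\mu$, and let $m_c$ be the probability of block $c$. If $m_c>0$, the conditional distribution on that block is a symmetric equilibrium of $R$. Hence

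$$v=\mu m_c+m_{c-1}+\theta(m_{c+2}+m_{c+3}). \tag{3.1}$$

If also $m_{c-1}=0$, then $v\ge\mu>\theta$ forces $m_c=1$. Block $c+1$ would then earn $1>v$, which is impossible. So all $m_c$ are positive. Averaging (3.1) gives $v=(\mu+1+2\theta)/5$, which is less than $\mu$ because $\theta<1/2$. This is a contradiction. ∎

With three players, even exactly opposed interests do not suffice.

**LEMMA 4.** *Let three players choose $x_1,x_2,x_3\in\{-1,1\}$. Let Players 1 and 2 receive*

$$u=\tfrac12x_1x_2+x_3(x_1+x_2),$$

*and let Player 3 receive $-u$. Then some fictitious play process avoids equilibrium.*

*Proof.* Let Players 1 and 2 start alike and break ties alike, so that they always choose the same action. Let $X_t$ be the sum of their first $t$ common actions, and $Z_t$ the corresponding sum for Player 3. Put $W_t=X_t/2+Z_t$.

The next actions, $x$ for the pair and $z$ for Player 3, satisfy $xW_t=|W_t|$ and $-zX_t=|X_t|$. Thus

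$$|W_{t+1}|\ge|W_t|+\tfrac12+xz,\qquad |X_{t+1}|\ge|X_t|-xz.$$

Adding these gives $|W_t|+|X_t|\ge(t-1)/2$. So $(0,0)$ is not a limit point of $(X_t/t,Z_t/t)$.

Consider an equilibrium with mean actions $(\xi,\xi,\zeta)$. If $\xi>0$, then $\zeta=-1$, so $\xi/2+\zeta<0$ and hence $\xi=-1$, a contradiction. The case $\xi<0$ is symmetric. Therefore $\xi=0$, and the indifference of Player 1 gives $\zeta=0$. ∎

## 4. CONNECTED SETS OF OUTCOMES

*Proof of Theorem A.* Under (a), every $S$-game has identical payoff functions after positive affine transformations, and all such games have the FPP by [13, Theorem A]. Under (b), every $S$-game is likewise equivalent to a 2-person zero-sum game, and all such games have the FPP by [14].

Conversely, suppose that every $S$-game has the FPP. By giving the remaining players one strategy each, we may restrict attention to any two or three players.

First, two distinct points of $S$ differ in every coordinate. The argument uses an indifferent player, as in Monderer and Sela [12]. Suppose that one player is indifferent between two points of $S$ and another is not. Let the first choose rows and the second columns in a $2\times2$ game. Put the point that the second prefers on the diagonal, and the other point off it.

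Every row is always a best response. Let the row player use row $k \bmod 2$ at the stages $4^k<t\le4^{k+1}$. For $k\ge1$, the previous row has frequency at least $3/4$ at time $4^k$. The column player therefore matches it for at least the next $4^k/2$ stages. At time $4^{k+1}$ that column has frequency at least $1/8$, while the other row has frequency at least $3/4$. No limit point along these times is an equilibrium, a contradiction.

Consequently, for $i\ne j$, the projection of $S$ on the coordinates $i$ and $j$ is the connected graph of an injective function $\varphi$ on a nondegenerate interval. A function with a connected graph has the intermediate value property. Being injective, $\varphi$ is then strictly monotone and continuous. By Theorem C and Lemma 3, it is affine.

Thus $S$ is a nondegenerate interval on a line whose direction $d$ has no zero coordinate. If $n=2$, we are done. Let $n\ge3$, and suppose that $d$ has coordinates of both signs. After renumbering the players and possibly reversing $d$, we have $d_1,d_2>0>d_3$.

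Let $s$ be a point of $S$ other than an endpoint, and let $u$ be as in Lemma 4. For small $\varepsilon>0$, the payoff vectors $s+\varepsilon u(x_1,x_2,x_3)\,d$ define an $S$-game. By Lemma 4 it lacks the FPP, a contradiction. So all coordinates of $d$ have the same sign, and (a) holds for $d$ or $-d$. ∎

## 5. REMARKS

(1) *Small differences in risk attitude.* Theorem C applies on every subinterval where $\varphi$ is not affine. For a strictly concave utility, the stakes may therefore be arbitrarily small. The gain from deviating against the limiting beliefs is then small as well, in agreement with [4], but it does not tend to zero along the process.

(2) *Simultaneous moves.* In (2.4) the players obtain the bad outcome $D$ at every stage, because both change phase at once. This is the point at which the improvement principle behind [1, 2] ceases to apply.

(3) *Ties and genericity.* The process in Theorem C meets no ties. Theorem B holds on an open set of utilities for a fixed matrix of outcomes. Lemmas 3 and 4 require two players to break ties alike, and the first step of Section 4 exploits an indifferent player. All our matrices repeat outcomes, so none is generic among payoff matrices. We do not prove that, for a given non-affine $\varphi$, the FPP fails on an open set of matrices $u$.

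(4) *Disconnected sets.* Theorem B settles some cases outside Theorem A. Let $S\subseteq R^2$ be strictly ordered in the same way by both coordinates, and let both coordinates be unbounded below. If $S$ is not on a line, it contains three points $L,M,H$ with $\theta_1\ne\theta_2$. Choose $p/q$ between these numbers, and then a sufficiently bad $D\in S$. Interchanging the players if necessary, Theorem B gives an $S$-game without the FPP. So for these sets too, every $S$-game has the FPP if and only if $S$ lies on a line. We do not know whether every set of three non-collinear points admits a game without the FPP.
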